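\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\fn}{\mathfrak{n}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\opt}{opt}

\title{The Exact Gap Between Rank and Border Rank\\
in Higher Order Reduced Rank Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

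\begin{document}
\maketitle

\begin{abstract}
Higher Order Reduced Rank Regression (HORRR) fits $k$ homogeneous
polynomials of degree $d$ in $m$ features, using a coefficient tensor of
rank at most $r$ in every feature mode. These tensors form a closed set,
but the predictors they define need not. We determine the rank that is
needed to represent all limits of rank $r$ predictors. For $m\ge r\ge2$
and $k\ge\min(m,dr)$ it is given exactly by a Josephus recurrence. When
$m\ge dr$ it lies between $H_dr$ and $H_d(r+1)-1$, where
$H_d=1+\frac12+\dots+\frac1d$. At this rank, every limit has a coefficient
tensor whose norm exceeds the kernel norm by a factor depending only on $d$.
At any smaller rank, an explicit limit has no coefficient tensor at all. As
$r\to\infty$ with $m\ge dr$, the factor $H_d$ is sharp for every fixed number
of responses, except for a single quadratic response. The proofs reduce the
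question to multilevel diversity coding. We deduce a sharp rank threshold
for ridge-regularized HORRR, and show for $m=dr$, $k=r^d$ and sufficiently
many generic samples that the largest gap occurs on an open set of responses.
\end{abstract}

\section{Introduction}

Reduced Rank Regression ties several responses together by bounding the
rank of a coefficient matrix~\cite{Ize}. Greenberg and Avron~\cite{GA}
extended it to polynomial prediction. Their method, Higher Order Reduced
Rank Regression (HORRR), stores $k$ homogeneous polynomials of degree $d$ in
$m$ features as a tensor, and bounds the rank of each of its $d$ feature
modes by $r$. They prefer this Tucker constraint to a CP constraint on
grounds of stability: a limit of tensors of low multilinear rank again has
low multilinear rank. They show that for $d=1$ the global solution is the
only local minimum, partly analyze the case $d=2$, $r=1$, and leave higher
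orders and ranks open.

The loss, however, sees the tensor only through the polynomials it defines,
and passing to polynomials destroys the stability. For example,
\[
\Big(x_1(x_1+\epsilon x_3),\ \ x_2(x_2+\epsilon x_4),\ \
\epsilon^{-1}\big(x_1(x_2+\epsilon x_4)-x_2(x_1+\epsilon x_3)\big)\Big)
\]
is a HORRR predictor of rank $2$, with factors spanned by $x_1,x_2$ and by
$x_1+\epsilon x_3,\,x_2+\epsilon x_4$. Its limit
$(x_1^2,\,x_2^2,\,x_1x_4-x_2x_3)$ has rank $3$. So one has to ask how much
the rank must be raised to represent every limit. A predictor of rank $r$
depends on at most $dr$ linear forms, and so do the limits, which gives the
easy bound $dr$.

In this paper we find the exact answer. Let
\begin{equation}\label{eq:seq}
c_0=0,\qquad c_{j+1}=c_j+\lfloor c_j/r\rfloor+1,\qquad
R^\star=\min\{j:\ c_j\ge\min(m,dr)\}.
\end{equation}
For $m\ge r\ge2$, every limit of rank $r$ predictors has rank at most
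$R^\star$, and a representation whose norm is controlled in terms of $d$
alone. With $k\ge\min(m,dr)$ responses, an explicit limit has rank exactly
$R^\star$ (Theorem~\ref{thm:main}). For $m\ge dr$ we have
$H_dr\le R^\star\le H_d(r+1)-1$. The overhead is therefore about $\ln d$.
This is far below $d$, but it is unbounded already for $r=2$. Many responses
are not essential: for $d\ge3$ and $m\ge dr$, a single response gives rank
$H_dr-o(r)$ as $r\to\infty$, and for $d=2$ two responses do
(Theorem~\ref{thm:few}).

These results limit how far the theory in~\cite{GA} extends. There is no gap
when $d=1$ or $r=1$, the cases analyzed there. For $d\ge2$, $m>r\ge2$ and
enough responses, unregularized HORRR may have no global solution, even on
noiseless data that it fits arbitrarily well, and this persists up to rank
$R^\star-1$. A ridge penalty restores existence, but $R^\star$ remains the
smallest rank at which the penalized problem competes with all rank $r$
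predictors, measured in their kernel norm (Theorem~\ref{thm:ridge}). The worst
case is also not confined to a null set. For $m=dr$, $k=r^d$ and sufficiently
many generic samples, there is an open set of responses on which every
minimizing sequence accumulates only at predictors of rank $R^\star$
(Theorem~\ref{thm:open}).

\subsection{Related Work}

\paragraph{Rank and Border Rank.}
CP rank can jump in a limit, and does so for approximation problems of
positive measure~\cite{dSL}. The effect on tensor regression is studied
in~\cite{ZWH}. Lower bounds on the size of such jumps appear
in~\cite{Zui}. Upper bounds, known as de-bordering results, are available
for Waring rank~\cite{DGIJL} and for strength and partition
rank~\cite{BDLZ}, and Baily and Danelon~\cite{BD} decide when the last two
define closed sets. Closest to our setting, Arefin et al.~\cite{AHRR} compare
rank and border rank for symmetrized CP models, and prove closedness for
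scalar quadratics. These works concern other ranks. For the HORRR rank we
know of no earlier upper bound better than $\min(m,dr)$, and of no earlier
lower bound on the gap.

\paragraph{Multilevel Diversity Coding.}
In symmetric multilevel diversity coding, $d$ sources are stored on $d$
disks so that any $s$ disks recover the first $s$ sources. Roche, Yeung and
Hau~\cite{RYH} and Yeung and Zhang~\cite{YZ} proved that encoding the sources
separately is asymptotically optimal; see also~\cite{ABELS}. For sources of
equal size the cost per disk is $H_d$ times that size. We borrow their layered
codes and their use of Han's inequality~\cite{Han}. Our contribution is the
reduction from HORRR, in both directions. We also need the exact integer
optimum for linear codes, which we prove directly. It is given by
Eq.~\eqref{eq:seq}, where $c_j+1$ is the sequence that solves the Josephus
problem with step $r+1$~\cite[Section 3.3]{GKP}.

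\paragraph{Products of Linear Spaces and Wronskians.}
Conca and Herzog~\cite{CH} describe products of ideals generated by linear
forms through orders of vanishing. Their theorem can replace one step of our
upper bound, but it does not give the norm estimate. Our examples are
generalized Wronskians, studied by Reinhart~\cite{Rei} and Etesse~\cite{Ete}
as differentially homogeneous polynomials. We obtain them by letting
evaluation points collide, as in the fusion product of Feigin and
Loktev~\cite{FL}.

\section{Preliminaries}

\subsection{Notations and Basic Definitions}

We work over $\R$ and write $[n]=\{1,\dots,n\}$. Linear forms on $\R^m$ are
identified with vectors. For spaces $L_1,\dots,L_d$ of linear forms,
$L_1\cdots L_d$ is the span of the products $\ell_1\cdots\ell_d$ with
$\ell_i\in L_i$. For $A\subseteq[d]$ we write $L_A=\sum_{i\in A}L_i$, and
$L_A^\perp$ is the common zero set of $L_A$. A polynomial \emph{vanishes to
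order $s$} on a set if all its partial derivatives of order less than $s$
vanish there. By the product rule,
\begin{equation}\label{eq:vanish}
\text{every }w\in L_1\cdots L_d\text{ vanishes to order }|A|\text{ on }L_A^\perp .
\end{equation}

A tensor $\W\in\R^k\otimes(\R^m)^{\otimes d}$ \emph{represents} the
\emph{predictor} $\x\mapsto\W\x$, obtained by contracting all $d$ feature
modes with $\x$. Predictors form the space $\cP$ of $k$-tuples of forms of
degree $d$. Permuting the feature modes does not change the predictor. Each
$f\in\cP$ is represented by exactly one tensor that is invariant under these
permutations, and we write $\|f\|$ for its Frobenius norm. This \emph{kernel
norm} is the least norm of a tensor representing $f$. It is the norm
penalized by kernel ridge regression with the kernel
$(\x^{\mathsf T}\mathbf y)^d$.

Let $\cT_r$ be the closed set of tensors whose feature mode unfoldings all
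have rank at most $r$. It is the closure of the manifold
$\mathcal M_{[k,r,d]}$ of~\cite{GA} whenever that manifold is nonempty. Let
$\cP_r$ be the set of predictors represented by $\cT_r$. By the Tucker
decomposition, $f\in\cP_r$ if and only if all components of $f$ lie in one
product $L_1\cdots L_d$ with $\dim L_i\le r$.

\begin{defn}
The \emph{rank} of a predictor $f$ is the least $r$ with $f\in\cP_r$. Its
\emph{border rank} is the least $r$ with $f\in\overline{\cP_r}$.
\end{defn}

We use two standard facts on semialgebraic sets~\cite{BCR}. A semialgebraic
function on $[0,\infty)$ is bounded by a power of its argument near infinity.
A semialgebraic map does not increase dimension, and the dimension of its
domain is at most that of its image plus the largest dimension of a fiber.

\subsection{The Josephus Sequence}

For the sequence in Eq.~\eqref{eq:seq} and $s\ge1$, let $j_s$ be the least
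$j$ with $c_j\ge(s-1)r$, and let $o_s=c_{j_s}-(s-1)r$ be the overshoot. Thus
$j_1=o_1=0$. The increment $c_{j+1}-c_j$ equals $s$ for $j_s\le j<j_{s+1}$,
and is at most $s$ for all $j<j_{s+1}$. Hence
\begin{equation}\label{eq:over}
o_{s+1}=o_s+s(j_{s+1}-j_s)-r,\qquad 0\le o_{s+1}\le s-1 .
\end{equation}

\begin{lem}\label{lem:harm}
If $m\ge dr$, then $H_dr\le R^\star\le H_d(r+1)-1$.
\end{lem}

\begin{proof}
By Eq.~\eqref{eq:over} and summation by parts,
\[
R^\star=j_{d+1}=\sum_{s=1}^d\frac{r+o_{s+1}-o_s}{s}
=H_dr+\sum_{s=1}^{d-1}\frac{o_{s+1}}{s(s+1)}+\frac{o_{d+1}}{d}.
\]
The terms after $H_dr$ are nonnegative, and their sum is at most
$\sum_{s<d}\frac{s-1}{s(s+1)}+\frac{d-1}{d}=H_d-1$.
\end{proof}

\section{Rank Versus Border Rank: Problem Statement}

This section states the optimization problem and our main result. Given
features $\X\in\R^{m\times n}$ and responses $\Y\in\R^{k\times n}$, with
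samples as columns, HORRR with rank $R$ and ridge parameter $\lambda\ge0$ is
the problem
\begin{equation}\label{eq:horrr}
\opt_R(\lambda)=\inf_{\W\in\cT_R}\ \|\W\X-\Y\|_F^2+\lambda\|\W\|_F^2 .
\end{equation}
We call $\X$ \emph{determining} if no nonzero form of degree $d$ vanishes at
all its columns. This holds for generic $\X$ once $n\ge\binom{m+d-1}{d}$.
For determining $\X$ and $\lambda=0$, Eq.~\eqref{eq:horrr} asks for a nearest
point of $\cP_R$ to the unconstrained least squares fit. The nearest points
that always exist are those of $\overline{\cP_R}$, so we want to know how
large their rank can be.

\begin{thm}\label{thm:main}
Let $d\ge1$ and $m\ge r\ge2$, and let $R^\star$ be given by
Eq.~\eqref{eq:seq}.
\begin{enumerate}
\item[(a)] For every $k$, every $f\in\overline{\cP_r}$ is represented by a
tensor $\W\in\cT_{R^\star}$ with $\|\W\|_F\le C_d\|f\|$, where $C_d$ depends
only on $d$.
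\item[(b)] If $k\ge\min(m,dr)$, there is an explicit $g\in\overline{\cP_r}$
with integer coefficients and rank exactly $R^\star$.
\end{enumerate}
\end{thm}

For $m\ge dr$ and $d=2$, Lemma~\ref{lem:harm} gives
$R^\star=\lceil3r/2\rceil$. Some other values for $m\ge dr$ are:
\[
\begin{array}{c|ccccc}
 & d=2&d=3&d=4&d=5&d=10\\\hline
r=2&3&4&5&5&7\\
r=5&8&10&11&12&16\\
r=20&30&37&42&46&59
\end{array}
\]

\begin{rem}\label{rem:closed}
There is no gap in three cases. For $d=1$ the rank is a matrix rank. For
$r=1$, the set $\cP_1$ is the cone over the compact set of products
$\mathbf y\,\ell_1\cdots\ell_d$ with unit factors. This compact set omits
$0$, so the cone is closed. For $(d,k)=(2,1)$, the set $\cP_r$ consists of
the quadratic forms with at most $r$ positive and at most $r$ negative
eigenvalues, which is a closed condition (compare~\cite{AHRR}). Indeed, a form
in $\cP_r$ vanishes on a subspace of codimension at most $r$, and conversely
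$\sum_{i\le r}(u_i^2-v_i^2)=\sum_{i\le r}(u_i+v_i)(u_i-v_i)$.
\end{rem}

\section{Representing Limits}

In this section we prove Theorem~\ref{thm:main}(a). The factors
$L_1,\dots,L_d$ may collide in a limit, but the flag of their partial sums
survives. We rebuild the factors by encoding this flag. For an orthonormal
basis $u_1,\dots,u_m$ of linear forms, write
\begin{equation}\label{eq:flag}
F_s=\spn\{u_l:\ l\le\min(sr,m)\},\qquad 0\le s\le d .
\end{equation}

\begin{lem}\label{lem:flag}
For every $f\in\overline{\cP_r}$ there are an orthonormal basis and a tensor
$\cS\in\R^k\otimes F_1\otimes\dots\otimes F_d$ that represents $f$, with
$\|\cS\|_F\le\sqrt{d!}\,\|f\|$.
\end{lem}

\begin{proof}
First let $f\in\cP_r$, with factors $L_1,\dots,L_d$. Choose the basis so that
$L_1+\dots+L_s\subseteq F_s$ for all $s$. Every monomial
$u_{l_1}\cdots u_{l_d}$ that occurs in $f$ has at least $s$ factors from
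$F_s$. So if $l_1\le\dots\le l_d$, then $l_s\le sr$ for all $s$. The
orthogonal group is compact and the coefficients depend continuously on $f$
and the basis. Hence every $f\in\overline{\cP_r}$ also has a basis with this
property.

Form $\cS$ by placing the coefficient of each monomial at its sorted position
$(l_1,\dots,l_d)$. The permutation invariant tensor spreads the same
coefficient evenly over at most $d!$ positions, so
$\|f\|^2\ge\|\cS\|_F^2/d!$.
\end{proof}

\begin{lem}\label{lem:code}
For every flag as in Eq.~\eqref{eq:flag} there are spaces $L_1,\dots,L_d$ of
dimension at most $R^\star$ with the following property. For each
$A\subseteq[d]$ of size $s\ge1$ there are linear maps $P_{A,i}:F_s\to L_i$,
$i\in A$, whose sum is the identity on $F_s$. Their operator norms are at most
a constant $\kappa_d$ that depends only on $d$.
\end{lem}

\begin{proof}
Partition $[\min(m,dr)]$ into the blocks
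$I_j=\{c_j+1,\dots,c_{j+1}\}\cap[\min(m,dr)]$, $0\le j<R^\star$. Put
\[
v_{i,j}=\sum_{l\in I_j}i^{\,l-c_j-1}u_l,\qquad
L_i=\spn\{v_{i,j}:\ 0\le j<R^\star\}.
\]
Let $|A|=s$. A block that meets $[sr]$ has $c_j<sr$, and therefore
$|I_j|\le s$. The vectors $v_{i,j}$, for the $|I_j|$ smallest $i\in A$, form a
Vandermonde basis of $\spn\{u_l:l\in I_j\}$. Expansion in this basis writes
the identity on the block as a sum of maps into the lines $\R v_{i,j}$, where
we use the zero map for the other $i\in A$. The matrices of these maps depend
only on $A$, $i$ and $|I_j|\le d$, so their norms are bounded by some
$\kappa_d$. Take the orthogonal direct sum over the blocks that meet $[sr]$,
and restrict it to $F_s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take $\cS$ from Lemma~\ref{lem:flag} and the maps from Lemma~\ref{lem:code}.
For a permutation $\sigma$ of $[d]$, let $A_s=\{\sigma(1),\dots,\sigma(s)\}$
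and
\[
\cS_\sigma=\big(\mathbf I_k\otimes P_{A_1,\sigma(1)}\otimes\dots\otimes
P_{A_d,\sigma(d)}\big)\cS\ \in\
\R^k\otimes L_{\sigma(1)}\otimes\dots\otimes L_{\sigma(d)} .
\]
Then $\sum_\sigma\cS_\sigma=\cS$. To see this, sum out
$\sigma(1),\sigma(2),\dots$ in turn. Once the first $s-1$ maps have become
identities, fix $\sigma(s+1),\dots,\sigma(d)$. This fixes $A_s$, and the sum
over $\sigma(s)\in A_s$ turns the $s$-th map into the identity as well.

Now permute the feature modes of each $\cS_\sigma$ so that it lies in
$\R^k\otimes L_1\otimes\dots\otimes L_d$. This changes neither its norm nor its
predictor. The sum $\W$ of the permuted tensors lies in $\cT_{R^\star}$,
represents $f$, and satisfies
$\|\W\|_F\le(d!)^{3/2}\kappa_d^{\,d}\,\|f\|$.
\end{proof}

\section{Limits of Maximal Rank}

We now construct a limit whose factors are forced to form a code like the one
in Lemma~\ref{lem:code}, and then bound the size of any such code.

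\subsection{Brackets}

Rename the features as $x_{a,j}=x_{jr+a}$ for $a\in[r]$ and $0\le j<d$, with
$x_{a,j}=0$ if $jr+a>m$. Let $\e_{a,j}$ be the corresponding coordinate
vectors. Throughout this section $F_s$ is the flag of Eq.~\eqref{eq:flag} for
$u_l=x_l$, so it is spanned by the $x_{a,j}$ with $j<s$. Collect the features
into $r$ polynomials in an auxiliary variable $t$:
\[
p_a(t)=\sum_{j=0}^{d-1}x_{a,j}t^j .
\]
Let $\pi(t)$ be monic of degree $d$. For polynomials $q_1,\dots,q_d$, let
$[q_1,\dots,q_d]_\pi$ be the determinant of the matrix whose $l$-th column
lists the coefficients of $1,t,\dots,t^{d-1}$ in $q_l\bmod\pi$. We omit the
subscript when $\pi=t^d$. A \emph{bracket modulo $\pi$} is a form
\[
[t^{i_1}p_{a_1},\dots,t^{i_d}p_{a_d}]_\pi,\qquad a_l\in[r],\quad 0\le i_l<d .
\]
It has degree $d$ in $\x$ and depends polynomially on the coefficients of
$\pi$. Let $\cB$ be the span of the brackets modulo $t^d$.

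\begin{lem}\label{lem:limit}
If $\pi$ has distinct real roots $\tau_1,\dots,\tau_d$, then all brackets
modulo $\pi$ lie in $L_1\cdots L_d$, where
$L_i=\spn\{p_a(\tau_i):a\in[r]\}$. If $\pi$ has only real roots, every tuple
of linear combinations of brackets modulo $\pi$ has border rank at most $r$.
\end{lem}

\begin{proof}
Multiplying the coefficient matrix by the Vandermonde matrix of the roots
gives
\[
[q_1,\dots,q_d]_\pi=\det\big(q_l(\tau_i)\big)_{i,l}\Big/
\prod_{i<i'}(\tau_{i'}-\tau_i).
\]
For a bracket, row $i$ of the matrix on the right has its entries in $L_i$.
This proves the first claim. The second follows by perturbing the roots to
make them distinct.
\end{proof}

For each $a\in[r]$ fix some $b=b(a)\in[r]\setminus\{a\}$. This is where
$r\ge2$ is used. For $0\le h<d$ with $hr+a\le m$, define
\begin{equation}\label{eq:g}
g_{a,h}=[\,p_b,\ tp_b,\ \dots,\ t^{h-1}p_b,\ \
p_a,\ tp_a,\ \dots,\ t^{d-h-1}p_a\,].
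\end{equation}
Let $g$ consist of these $\min(m,dr)$ forms, padded with zeros to $k$
responses. By Lemma~\ref{lem:limit}, $g\in\overline{\cP_r}$.

\begin{lem}\label{lem:force}
If all $g_{a,h}$ lie in $L_1\cdots L_d$, then $F_{|A|}\subseteq L_A$ for every
$A\subseteq[d]$.
\end{lem}

\begin{proof}
Let $|A|=s$ and $\z\in L_A^\perp$. We must show that $z_{a,h}=0$ for all
$h<s$. If not, choose $z_{a,h}\ne0$ with $h$ minimal. On the line
$\z+\eta\e_{b,0}$ we have $p_b\equiv\eta\pmod{t^h}$ and
$p_a\equiv z_{a,h}t^h\pmod{t^{h+1}}$. So the matrix in Eq.~\eqref{eq:g} is
lower triangular, and
\[
g_{a,h}(\z+\eta\e_{b,0})=\eta^h z_{a,h}^{\,d-h}.
\]
By Eq.~\eqref{eq:vanish}, the left side is divisible by $\eta^s$. This
contradicts $h<s$.
\end{proof}

\subsection{Counting Dimensions}

For spaces $L_1,\dots,L_d$ put
\[
N_s=\max_{|A|=s}\dim\big((L_A+F_{s-1})/F_{s-1}\big),\qquad
r_s=\dim F_s-\dim F_{s-1}.
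\]
In particular $N_1=\max_i\dim L_i$. The next lemma is the linear form of
Han's inequality, with a slack $\gamma$ that we need for few responses.

\begin{lem}\label{lem:han}
Suppose that $\dim(L_A+F_s)-\dim(L_A+F_{s-1})\le\gamma$ for all $s\in[d]$ and
all $A$ of size $s$. Then $N_s\ge r_s-\gamma$ for $s\le d$, and
\[
N_{s+1}\le\frac{s+1}{s}\,(N_s-r_s+\gamma)\qquad\text{for }s<d .
\]
If $m\ge dr$, it follows that $N_1\ge H_d(r-\gamma)$.
\end{lem}

\begin{proof}
For $|A|=s$ the hypothesis gives
$0\le\dim((L_A+F_s)/F_s)\le N_s-r_s+\gamma$, which proves the first claim.
Let $A'$ of size $s+1$ attain $N_{s+1}$. Choose a basis of $(L_{A'}+F_s)/F_s$
in which each vector is taken from some $L_i$, $i\in A'$. Some index $i$
contributes at most $N_{s+1}/(s+1)$ of the vectors. For
$A=A'\setminus\{i\}$ we get
$\dim((L_A+F_s)/F_s)\ge\frac{s}{s+1}N_{s+1}$, which proves the second claim.
If $m\ge dr$, then $r_s=r$ for all $s$. Add the inequalities
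$\frac{N_s}{s}-\frac{N_{s+1}}{s+1}\ge\frac{r-\gamma}{s}$ for $s<d$ and
$\frac{N_d}{d}\ge\frac{r-\gamma}{d}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By part (a), the rank of $g$ is at most $R^\star$. Suppose that $g$ has
factors of dimension at most $R<R^\star$, so that $c_R<\min(m,dr)$. By
Lemma~\ref{lem:force}, Lemma~\ref{lem:han} applies with $\gamma=0$. Let
$s^*=\lfloor c_R/r\rfloor+1\le d$, so that $j_{s^*}\le R<j_{s^*+1}$. We claim
that
\[
N_s\le K_s:=s(R-j_s)+o_s\qquad\text{for }1\le s\le s^* .
\]
For $s=1$ this reads $N_1\le R$. Assume it for some $s<s^*$. Then
$sr\le c_R<m$, so $r_s=r$. By Eq.~\eqref{eq:over},
$K_s-r=s(R-j_{s+1})+o_{s+1}$ with $0\le o_{s+1}<s$. Since $N_{s+1}$ is an
integer,
\[
N_{s+1}\le\Big\lfloor\frac{s+1}{s}(K_s-r)\Big\rfloor
=(s+1)(R-j_{s+1})+o_{s+1}=K_{s+1},
\]
which proves the claim. All increments from $j_{s^*}$ to $R$ equal $s^*$, so
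\[
N_{s^*}\le K_{s^*}=c_R-(s^*-1)r<\min(s^*r,m)-(s^*-1)r=r_{s^*}.
\]
This contradicts the first claim of Lemma~\ref{lem:han}.
\end{proof}

\subsection{Few Responses}

The example $g$ has one response for each feature it uses. The factor $H_d$
survives with any number of responses, apart from the exception in
Remark~\ref{rem:closed}.

\begin{thm}\label{thm:few}
Let $r\ge2$ and $m\ge dr$. If $d\ge3$ and $k\ge1$, then $\overline{\cP_r}$
contains a predictor of rank at least $H_dr-O_d(r^{1/(d-1)})$. If $d=2$ and
$k\ge2$, it contains one of rank at least $\frac32(r-1)$. Hence, for fixed
$(d,k)\ne(2,1)$, the largest rank in $\overline{\cP_r}$ is $(H_d+o(1))r$ as
$r\to\infty$.
\end{thm}

\begin{proof}
Unused features and zero responses do not affect the rank, so let $m=dr$.

\emph{The case $d=2$.} The forms
\[
w_1=\sum_a[p_a,tp_a]=\sum_ax_{a,0}^2,\qquad
w_2=\sum_{l\le r/2}[p_{2l-1},p_{2l}]
=\sum_{l\le r/2}(x_{2l-1,0}\,x_{2l,1}-x_{2l-1,1}\,x_{2l,0})
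\]
lie in $\cB$, so $(w_1,w_2)$ has border rank at most $r$. Suppose that both
lie in $L_1L_2$. Since $w_1$ vanishes on $L_i^\perp$, we have
$F_1\subseteq L_i$. Since the gradient of $w_2$ vanishes on $(L_1+L_2)^\perp$,
the space $L_1+L_2$ contains at least $r-1$ of the $x_{a,1}$. Apply
Lemma~\ref{lem:han} with $\gamma=1$.

\emph{The case $d\ge3$.} Let $\rho\ge d$ be the least integer with
$\binom\rho d>dr\rho$, so $\rho=O_d(r^{1/(d-1)})$. We find $w\in\cB$ of rank
at least $H_d(r-\rho+1)$, and may assume $\rho\le r$. View a point of $\R^m$
as an element $(p_1,\dots,p_r)$ of $(\R[t]/t^d)^r$. For $0\le h<d$, call a
tuple $(\z_1,\dots,\z_\rho)$ \emph{$h$-admissible} if $\z_l=t^h\mathbf v_l$,
where the constant terms of $\mathbf v_1,\dots,\mathbf v_\rho$ are linearly
independent in $\R^r$.

We claim that the forms in $\cB$ that vanish to order $h+1$ on the real span
of such a tuple have codimension at least $\binom\rho d$ in $\cB$. By
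multilinearity of the determinant, $\cB$ is invariant under
$\mathrm{GL}_r(\R[t]/t^d)$. The $\mathbf v_l$ are columns of a matrix in this
group, so we may assume $\z_l=\e_{l,h}$. For
$S=\{a_1<\dots<a_d\}\subseteq[\rho]$, consider the bracket and the monomial
\begin{align*}
w_S&=[\,p_{a_1},tp_{a_2},\dots,t^{h-1}p_{a_h},\ \
p_{a_{h+1}},tp_{a_{h+2}},\dots,t^{d-h-1}p_{a_d}\,],\\
x_S&=x_{a_1,0}\cdots x_{a_h,0}\ x_{a_{h+1},h}\cdots x_{a_d,h}.
\end{align*}
The monomial $x_S$ arises in $w_S$ only as the product of the diagonal
entries, and it does not occur in $w_{S'}$ for $S'\ne S$. So the coefficients
of the $x_S$ are linearly independent functionals on $\cB$. If $w$ vanishes to
order $h+1$ on $\spn\{\e_{l,h}:l\le\rho\}$, then so many derivatives vanish
that $\partial^hw/\partial x_{a_1,0}\cdots\partial x_{a_h,0}$ is zero there.
Its coefficient of $x_S$ is then zero. This proves the claim.

Admissible tuples depend on at most $dr\rho<\binom\rho d$ parameters. So the
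forms in $\cB$ that vanish to order $h+1$ on the span of some $h$-admissible
tuple lie in a semialgebraic set of dimension less than $\dim\cB$. Choose
$w\in\cB$ outside these $d$ sets. Suppose that $w\in L_1\cdots L_d$, let
$|A|=s$, and put $Z=L_A^\perp$. By Eq.~\eqref{eq:vanish}, $Z$ contains no
$(s-1)$-admissible tuple. In other words, the map
$\z\mapsto(z_{a,s-1})_{a\in[r]}$ has rank less than $\rho$ on
$Z\cap F_{s-1}^\perp$. That rank is
\[
\dim(Z\cap F_{s-1}^\perp)-\dim(Z\cap F_s^\perp)
=\dim(L_A+F_s)-\dim(L_A+F_{s-1}).
\]
Apply Lemma~\ref{lem:han} with $\gamma=\rho-1$.

The last assertion follows from these bounds, Theorem~\ref{thm:main}(a) and
Lemma~\ref{lem:harm}.
\end{proof}

\section{Consequences for HORRR}

We return to the optimization problem in Eq.~\eqref{eq:horrr}, first with a
ridge penalty and then without one.

\subsection{The Rank Threshold for Ridge Regularization}

For $\lambda>0$ a minimizer exists. But the penalty charges $\|\W\|_F$, which
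on $\cT_R$ can be much larger than the kernel norm of the predictor. We show
that this discrepancy becomes harmless exactly at rank $R^\star$.

\begin{thm}\label{thm:ridge}
Let $m\ge r\ge2$.
\begin{enumerate}
\item[(a)] If $R\ge R^\star$, then for all $\X$, $\Y$ and $\lambda\ge0$,
\begin{equation}\label{eq:oracle}
\opt_R(\lambda)\le\inf_{f\in\cP_r}\ \|f(\X)-\Y\|_F^2+C_d^2\lambda\|f\|^2 .
\end{equation}
\item[(b)] Let $R<R^\star$ and $k\ge\min(m,dr)$, let $\X$ be determining,
and let $\Y=g(\X)$. There are $c>0$ and $\theta<1$, depending on the instance,
such that $\opt_R(\lambda)\ge c\lambda^\theta$ for $0<\lambda\le1$. In
particular, Eq.~\eqref{eq:oracle} fails with any constant in place of $C_d$.
\end{enumerate}
\end{thm}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:main}(a). For part (b), let
\[
\omega(N)=\min\{\|\W\X-\Y\|_F:\ \W\in\cT_R,\ \|\W\|_F\le N\}.
\]
The minimum is over a compact set. It is positive, since $g\notin\cP_R$ and
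$\X$ is determining. The function $1/\omega$ is semialgebraic and
nondecreasing, so for some $c',\beta>0$,
\begin{equation}\label{eq:loj}
\omega(N)\ge c'(1+N)^{-\beta}\qquad\text{for all }N\ge0 .
\end{equation}
Put $\theta=\beta/(\beta+1)$. If $\|\W\|_F\ge\lambda^{-1/(2\beta+2)}$, the
penalty is at least $\lambda^\theta$. Otherwise the squared residual is at
least $c'^2\,4^{-\beta}\lambda^\theta$. On the other hand, the right side of
Eq.~\eqref{eq:oracle} is $O(\lambda)$, because $g\in\overline{\cP_r}$.
\end{proof}

\begin{rem}
In the instance of part (b) with $r\le R<R^\star$, we have $\opt_R(0)=0$, and
the infimum is not attained. Consider any iteration on $\cT_R$ whose
consecutive iterates are a bounded distance apart. By Eq.~\eqref{eq:loj}, its
residual after $j$ steps is $\Omega(j^{-\beta})$. No such method converges
linearly to the optimal value, from any initial point.
\end{rem}

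\subsection{The Largest Gap Occurs on an Open Set}

The predictor $g$ corresponds to $\pi=t^d$, where all $d$ roots collide. This
is a cusp of the set of real-rooted polynomials, and a cusp is the nearest
point for an open set of targets. We now make this precise.

Let $d,r\ge2$, $m=dr$ and $k=r^d$. There are $r^d$ linearly independent
brackets modulo $t^d$. This is Reinhart's construction~\cite{Rei}, as stated
in~\cite[Proposition 2.1.2]{Ete}; the Wronskians there are constant multiples
of our brackets after substituting $X_a^{(j)}=j!\,x_{a,j}$. Fix such a tuple
$G$. It is a basis of $\cB$, since by Lemma~\ref{lem:limit} any $r^d+1$
brackets are limits of linearly dependent ones. So every $g_{a,h}$ is a
combination of its components, and $G$ has rank $R^\star$.

For $\alpha=(\alpha_2,\dots,\alpha_d)$, let
$\pi_\alpha=t^d+\alpha_2t^{d-2}+\dots+\alpha_d$, and let $G^\alpha$ be the
same tuple of brackets taken modulo $\pi_\alpha$. The following lemma is
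proved in Appendix~\ref{app}.

\begin{lem}\label{lem:local}
On an open neighborhood $\cN$ of $G$ in $\cP$ there are smooth maps
$f\mapsto\M(f)\in\mathrm{GL}_k$, $f\mapsto\Q(f)\in\mathrm{GL}_m$ and
$f\mapsto\alpha(f)\in\R^{d-1}$, with values $\mathbf I_k,\mathbf I_m,0$ at
$G$, such that:
\begin{enumerate}
\item[(i)] $\alpha(G^{\alpha'})=\alpha'$ for all small $\alpha'$.
\item[(ii)] If $f\in\cN\cap\overline{\cP_r}$, then $\pi_{\alpha(f)}$ has only
real roots and $f(\x)=\M(f)\,G^{\alpha(f)}(\Q(f)\x)$.
\end{enumerate}
\end{lem}

\begin{thm}\label{thm:open}
Let $d,r\ge2$, $m=dr$ and $k=r^d$, and let $\X$ be determining. There is a
nonempty open set of $\Y\in\R^{k\times n}$ with the following property. For
every minimizing sequence of Eq.~\eqref{eq:horrr} with $R=r$ and $\lambda=0$,
the predictors are bounded, and all their accumulation points have rank
exactly $R^\star$.
\end{thm}

\begin{proof}
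In this proof $\cP$ carries the inner product
$\langle f,f'\rangle=\langle f(\X),f'(\X)\rangle$, with norm $|\cdot|$. Up to
a constant the loss is $|f-y|^2$, where the least squares fit $y\in\cP$ is a
surjective linear function of $\Y$. The predictors of a minimizing sequence
are bounded, and they accumulate at nearest points of $\overline{\cP_r}$ to
$y$. It suffices to find an open set of $y$ whose nearest points all have rank
$R^\star$.

Let $\nu$ be the gradient of $f\mapsto\alpha_2(f)$ at $G$, and let
$v=\partial G^\alpha/\partial\alpha_2$ at $\alpha=0$. By
Lemma~\ref{lem:local}(i), $\langle\nu,v\rangle=1$. If $\pi_\alpha$ has real
roots $\tau_i$, then $\sum_i\tau_i^2=-2\alpha_2$, and so
\begin{equation}\label{eq:cusp}
\alpha_2\le0,\qquad |\alpha_l|=O(|\alpha_2|^{l/2})\quad(3\le l\le d).
\end{equation}
By Lemma~\ref{lem:local}(ii) and Taylor's theorem, there is a constant $C$
with $\langle\nu,f-G\rangle\le C|f-G|^2$ for all $f\in\overline{\cP_r}$ near
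$G$.

Take $\eta>0$ small, and consider the open ball $|y-G-\eta\nu|<\eta^2$. Let
$f$ be a nearest point to such a $y$, and put $\delta=|f-G|$. From
$|y-f|\le|y-G|$ we get $\delta=O(\eta)$ and
\[
\delta^2\le2\langle y-G,f-G\rangle\le2C\eta\delta^2+2\eta^2\delta .
\]
Hence $\delta\le4\eta^2$ and $y-f=\eta(\nu+O(\eta))$. Write
$f(\x)=\M G^\alpha(\Q\x)$ as in Lemma~\ref{lem:local}. Then
$\M-\mathbf I_k$, $\Q-\mathbf I_m$ and $\alpha$ are all $O(\eta^2)$.

Suppose that $\alpha\ne0$, so $\alpha_2\ne0$ by Eq.~\eqref{eq:cusp}. Scaling
the roots of $\pi_\alpha$ by $\xi$ replaces $\alpha_l$ by $\xi^l\alpha_l$. By
Lemma~\ref{lem:limit}, this gives a smooth curve in $\overline{\cP_r}$ that
passes through $f$ at $\xi=1$. By Eq.~\eqref{eq:cusp}, its derivative there is
\[
\sum_{l=2}^d l\,\alpha_l\,\M\,\frac{\partial G^\alpha}{\partial\alpha_l}(\Q\x)
=2\alpha_2\,(v+O(\eta)).
\]
Since $f$ is a nearest point, this derivative is orthogonal to $y-f$. That
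gives $1+O(\eta)=0$, which is false for small $\eta$. So $\alpha=0$, and
$f(\x)=\M G(\Q\x)$ has rank $R^\star$.
\end{proof}

\section{Conclusions}

The stability of the Tucker format does not pass to HORRR predictors, and we
have determined what it costs to restore it. For $m\ge r\ge2$ and
$k\ge\min(m,dr)$, the rank $R^\star$ is necessary and sufficient to represent
all limits of rank $r$ predictors, and to compete with them under a ridge
penalty. For $m\ge dr$ it is $H_dr$ up to an additive error below $H_d$.

Several questions remain. For fewer than $\min(m,dr)$ responses, our general
lower bound on the largest rank is only asymptotic in $r$. We have not
optimized $C_d$ or computed the exponent $\theta$. Finally, our results say
when good coefficient tensors exist. They do not say whether Riemannian
optimization at rank $R^\star$ finds them.

\appendix

\section{Local Coordinates Near the Extremal Predictor}\label{app}

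This appendix proves Lemma~\ref{lem:local}. We recover the polynomial $\pi$
from the infinitesimal symmetries of a predictor. For $\T\in\R^{m\times m}$,
let $D_\T f(\x)=\frac{d}{d\epsilon}f(\x+\epsilon\T\x)\big|_{\epsilon=0}$. Let
$\T_\alpha$ be the matrix that multiplies each $p_a$ by $t$ modulo
$\pi_\alpha$. Let $\fn=\spn\{\T_0,\T_0^2,\dots,\T_0^{d-1}\}$, a space of
dimension $d-1$, and let $\fn^\perp$ be its complement for the Frobenius inner
product.

\begin{lem}\label{lem:stab}
We have $D_{\T_\alpha}G^\alpha=0$. Moreover, $D_\T G=0$ if and only if
$\T\in\fn$.
\end{lem}

\begin{proof}
Multiplying all $p_a$ by a polynomial $\phi$ modulo $\pi$ multiplies each
bracket modulo $\pi$ by the determinant of $\phi$ acting on $\R[t]/\pi$. So if
$\T$ is multiplication by $\phi$ modulo $\pi_\alpha$, then $D_\T G^\alpha$ is
$G^\alpha$ times the trace of $\phi$. The trace of $t$ is zero, and for
$\alpha=0$ the trace of $\phi$ is $d\,\phi(0)$. It remains to show that
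$D_\T G=0$ forces $\T$ to be a multiplication modulo $t^d$.

Let $a\ne b$. By Cramer's rule, each coefficient of $p_b/p_a$ modulo $t^d$ is
a bracket divided by the bracket $[p_a,tp_a,\dots,t^{d-1}p_a]=x_{a,0}^d$. The
derivation $D_\T$ annihilates $\cB$, so it annihilates these quotients. This
gives the identity
\[
(\T\x)_b\,p_a\equiv(\T\x)_a\,p_b\pmod{t^d}
\]
for $x_{a,0}\ne0$, and hence for all $\x$. Write $\T_{ba}$ for the $d\times d$
blocks of $\T$. Taking $p_a$ invertible and all other polynomials zero gives
$\T_{ba}p_a=0$, so $\T_{ba}=0$. Taking $p_a=1$ then shows that $\T_{bb}$ is
multiplication by $\T_{aa}1$. In particular $\T_{bb}1=\T_{aa}1$, so all
diagonal blocks multiply by the same polynomial.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
By Lemma~\ref{lem:stab}, the map $\T\mapsto D_\T f$ is injective on
$\fn^\perp$ for $f$ near $G$. So $\|D_\T f\|$ has a unique minimizer $\T(f)$
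over $\T_0+\fn^\perp$. It is smooth in $f$, and $\T(G)=\T_0$. Define the three
maps as follows.
\begin{itemize}
\item $\Q(f)^{-1}$ is the matrix whose column $(a,j)$ is $\T(f)^j\e_{a,0}$.
\item $-\alpha_l(f)$ is coordinate $(1,d-l)$ of $\Q(f)\T(f)^d\e_{1,0}$.
\item $\M(f)$ is the matrix $\M$ that minimizes
$\|f-\M\,G^{\alpha(f)}(\Q(f)\,\cdot)\|$.
\end{itemize}
These maps are well defined and smooth near $G$, since the components of $G$
are linearly independent. They take the stated values at $G$.

(i) The matrix $\T_{\alpha'}-\T_0$ is supported on the columns $(a,d-1)$,
where all matrices in $\fn$ vanish. So $\T_{\alpha'}\in\T_0+\fn^\perp$, and
$\T(G^{\alpha'})=\T_{\alpha'}$ by Lemma~\ref{lem:stab}. It follows that
$\Q(G^{\alpha'})=\mathbf I_m$ and $\alpha(G^{\alpha'})=\alpha'$.

(ii) Both conclusions pass to limits within $\cN$, so let
$f\in\cN\cap\cP_r$, with factors $L_1,\dots,L_d$. By Lemma~\ref{lem:force},
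$G$ is not a function of a proper subspace of the linear forms. Equivalently,
its $m$ partial derivatives are linearly independent, and we may assume that
this holds throughout $\cN$. As $m=dr$, the space of linear forms is then the
direct sum $L_1\oplus\dots\oplus L_d$, with $\dim L_i=r$.

Consider the matrices $\T$ such that $\ell(\T\x)=\tau_i\,\ell(\x)$ for all $i$
and all $\ell\in L_i$, where the $\tau_i$ are real and sum to zero. They form
a space of dimension $d-1$, and they satisfy $D_\T f=0$. This space meets
$\fn^\perp$ only in $0$, so it is a complement of $\fn^\perp$. It therefore
meets $\T_0+\fn^\perp$, necessarily in $\T(f)$.

Let $\tau_1,\dots,\tau_d$ be the numbers attached to $\T(f)$, and put
$\Q=\Q(f)$. The polynomial $\prod_i(t-\tau_i)$ has no $t^{d-1}$ term and
annihilates $\T(f)$. By the definitions of $\Q$ and $\alpha(f)$, it equals
$\pi_{\alpha(f)}$, and $\Q\T(f)\Q^{-1}=\T_{\alpha(f)}$. This matrix is
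diagonalizable and has minimal polynomial $\pi_{\alpha(f)}$, so the $\tau_i$
are distinct. Thus $L_i$ is the whole left eigenspace of $\T(f)$ for
$\tau_i$. In the coordinates $\Q\x$, that eigenspace is spanned by
$p_1(\tau_i),\dots,p_r(\tau_i)$. By Lemma~\ref{lem:limit}, the $r^d$ linearly
independent components of $G^{\alpha(f)}(\Q\x)$ lie in $L_1\cdots L_d$, which
has dimension at most $r^d$. So they span it, and
$f(\x)=\M(f)\,G^{\alpha(f)}(\Q\x)$.
\end{proof}

\end{document}
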